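# Exact Pruning Conditions for Gas Networks with Pressure and Control Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for gas network design must prove, many times over, that no setting of the compressors can transport a given nomination. This is a non-convex feasibility problem, so the failure of a local method proves nothing in general. We characterize the networks on which it is a proof. Our model has strictly monotone arc laws, controls that range over intervals, and pressure bounds at prescribed nodes. It has no flow bounds. Call a network *confluent* if no two paths from a given node with an upper bound to a given node with a lower bound traverse an active arc in opposite directions. Each of the following holds for all data if and only if the network is confluent: Humpola's infeasibility detection MILP certifies every infeasible instance at a suitable point; every local minimizer of the largest bound violation is global; the feasible set is connected. Confluence can be tested in polynomial time and allows arbitrarily many compressors on overlapping cycles. On confluent networks a linear program can replace the MILP. Without confluence, feasibility is NP-hard already for one compressor and two pressure bounds.

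**Keywords:** Gas Networks; Infeasibility Detection; Global Optimization; Farkas Lemma.

## 1 Introduction

Natural gas is moved through meshed pipeline systems by compressors and regulated by control valves. A branch-and-bound algorithm for extending such a system eventually fixes all discrete decisions. What remains is the *active transmission problem*: choose the continuous controls so that a given nomination is transported within the pressure bounds. To prune the current node one must prove that no such choice exists.

Humpola [10] and Humpola and Serrano [11] compute a local minimizer of the bound violation and then solve an MILP that compares this point with a hypothetical feasible one. Their condition is sufficient for infeasibility. It leaves two questions open. When is the condition also necessary? And when is the local minimizer already a proof?

Global guarantees are known in several special situations; see Pfetsch et al. [15] for a survey. Collins et al. [3] compute passive flows by convex optimization. Misra et al. [12] optimize compression on trees by geometric programming. Plein et al. [17] obtain exact reformulations for the validation of bookings when no active element lies on a cycle. Singh and Kekatos [20] solve the flow equations for *fixed* compressor settings by a relaxation when cycles do not overlap. Misra et al. [13] show that the feasible nominations form a star-shaped set if some pressure is admissible at all nodes. Groß et al. [8] prove NP-hardness in the presence of switches. These results do not cover a fixed nomination with free controls on overlapping cycles.

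We answer both questions for strictly monotone arc laws with pressure and control bounds. The answer is one condition on the graph, which involves one active arc and two nodes at a time. It goes back to Duffin's confluent edges [5], and Granot and Veinott [7] use conditions of this kind to show that one quantity in a network depends monotonically on another. Monotonicity alone does not exclude local minima, because two monotone curves can cross many times. Our main step shows that the pairwise condition controls all joint dependencies as well: the relevant sign patterns of Lagrange multipliers do not depend on the data. This yields a Farkas lemma for the non-convex problem.

Related sign phenomena are known for planar networks from Curtis et al. [4] and Fomin [6]. Nishi and Chua [14] give graph criteria for the unique solvability of nonlinear circuits, and Chaiken [2] studies oriented matroids of networks with ports. Our argument does not assume planarity.

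Section 2 defines the model. Section 3 states and proves the characterization. Section 4 describes confluent networks and the role of flow restrictions. Section 5 treats the use of the result in branch-and-bound and the computational complexity. Section 6 lists open problems.

## 2 The Active Transmission Problem

### 2.1 The Model

Let $G=(V,A)$ be a connected directed graph with $n\ge2$ nodes and without loops. Parallel arcs are allowed. Paths are simple and may use arcs in either direction. A **layout** consists of $G$, a set $C\subseteq A$ of *active* arcs, and sets $V^+,V^-\subseteq V$ of nodes that may carry upper and lower bounds, respectively. These two sets may overlap.

Each node has a potential $\pi_v$, the squared pressure. Each active arc has a control $y_a$. The flow on $a=(v,w)$ obeys a law

$$q_a=f_a(\pi_v,\pi_w,y_a),\tag{2.1}$$

where the last argument is absent for $a\notin C$. We assume that $f_a$ is continuous on the whole space, strictly increasing in $\pi_v$ and $y_a$, and strictly decreasing in $\pi_w$. We also assume that it is unbounded above and below as a function of each potential. This includes the law of [10] with positive resistance,

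$$\alpha_aq_a|q_a|^{k_a}=\pi_v-\gamma_a\pi_w+y_a,\qquad \alpha_a,\gamma_a>0,\ k_a\ge0,\tag{2.2}$$

where $y_a=0$ on passive arcs. It also includes a ratio-controlled compressor in series with a resistance, once its law is extended monotonically below a small positive potential. We speak of a **Weymouth instance** if all laws have the form (2.2) with $k_a=\gamma_a=1$.

An **instance** on a layout specifies the laws, a nomination $d\in\mathbb R^V$ with sum zero, a compact box $Y=\prod_{a\in C}[l_a,u_a]$, and bounds $\underline\pi_v\le\overline\pi_v$. Upper bounds may be finite only on $V^+$, and lower bounds only on $V^-$. A **state** is a vector $x=(\pi,y)\in\mathbb R^{V\cup C}$ with $y\in Y$ whose flows (2.1) satisfy

$$\sum_{a\in\delta^+(v)}q_a-\sum_{a\in\delta^-(v)}q_a=d_v\qquad\forall v\in V.\tag{2.3}$$

It is **feasible** if $\underline\pi\le\pi\le\overline\pi$. The *violation* at $v$ is the distance of $\pi_v$ from $[\underline\pi_v,\overline\pi_v]$, and $\rho_p(x)$ is the $\ell_p$-norm of the vector of violations. Minimizing $\rho_1$ over the states is the domain relaxation of [10].

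The following facts are standard; compare [18]. Fix a node $r$.

**Lemma 1.** *The map $x\mapsto(\pi_r,y)$ is a homeomorphism from the states onto $\mathbb R\times Y$. For fixed $y$, all potentials increase strictly with $\pi_r$. If one potential is bounded above on a set of states, then all are. The same holds for bounds from below.*

*Proof.* Let $\Psi$ map $(\pi,y)\in\mathbb R^{V\cup C}$ to $\pi_r$, $y$ and the net outflows at the nodes other than $r$. Suppose two points have the same controls and the same net outflows. Then $S=\{v:\pi'_v>\pi_v\}$ is empty or equal to $V$, since otherwise the flow out of $S$ would increase strictly. This gives the monotonicity and shows that $\Psi$ is injective.

Next take a sequence with bounded controls and net outflows. Pass to a subsequence on which the potentials in a set $S$ tend to $+\infty$ and the others are bounded above. If $\emptyset\ne S\ne V$, the flow out of $S$ tends to infinity, which is impossible. The argument for $-\infty$ is the same. This proves the last assertion and shows that $\Psi$ is proper. By invariance of domain, $\Psi$ is a homeomorphism onto $\mathbb R^{V\cup C}$. □

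If there is a finite upper bound and a finite lower bound, the sublevel sets of $\rho_p$ are therefore compact. Otherwise a sufficiently low or high $\pi_r$ gives a feasible state. In both cases $\rho_p$ attains its minimum.

### 2.2 The Pruning Test

For a state $\tilde x$ put

$$U(\tilde x)=\{v:\tilde\pi_v\ge\overline\pi_v\},\qquad L(\tilde x)=\{v:\tilde\pi_v\le\underline\pi_v\}.$$

Without flow bounds and operating ranges, the infeasibility detection MILP (3.8) of [10] has a solution of positive value exactly when there are a circulation $\Delta\in\mathbb R^A$ and a vector $\xi\in\mathbb R^{V\cup A}$ with the following properties.

- **(T1)** $\xi_v\le0$ on $U(\tilde x)$ and $\xi_v\ge0$ on $L(\tilde x)$, with strict inequality at violated nodes.
- **(T2)** $\xi_a=0$ for $a\notin C$. For $a\in C$, $\xi_a\le0$ if $\tilde y_a=u_a$, and $\xi_a\ge0$ if $\tilde y_a=l_a$.
- **(T3)** For $a=(v,w)$, the number $\xi_v-\xi_w+\xi_a$ is $\ge0$, $=0$ or $\le0$ when $\Delta_a$ is $>0$, $=0$ or $<0$, respectively.

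We call $\tilde x$ **pruned** if no such pair exists. By Theorem 1 of [10], a pruned state proves infeasibility. This remains true for all laws (2.1). Indeed, a feasible state $x$ gives a solution with $\Delta=q-\tilde q$ and $\xi_v=\operatorname{sgn}(\pi_v-\tilde\pi_v)$. We take $\xi_a=0$ where this satisfies (T3), and $\xi_a=\xi_w-\xi_v$ elsewhere. In the latter case monotonicity forces $a$ to be active and $y_a-\tilde y_a$ to have the sign of $\xi_a$.

## 3 Exact Pruning Conditions

### 3.1 Confluence and the Main Theorem

**Definition 1.** A triple $(a,v,w)\in C\times V^+\times V^-$ is **reversible** if two paths from $v$ to $w$ traverse $a$ in opposite directions. A layout is **confluent** if it has no reversible triple.

The basic reversible triple is a Wheatstone bridge with $a$ as the bridge arc. Each triple is tested by two instances of the undirected two disjoint paths problem. Confluence is therefore decidable in polynomial time [21].

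**Theorem 1.** *Fix a layout and $p\in[1,\infty]$. In the model of Section 2 the following are equivalent.*

*(a) The layout is confluent.*

*(b) Every infeasible instance has a pruned state.*

*(c) In every instance, every local minimizer of $\rho_\infty$ is a global minimizer.*

*(d) In every feasible instance, every local minimizer of $\rho_p$ is feasible.*

*(e) In every instance, the set of feasible states is connected or empty.*

*If (a) holds, every local minimizer of $\rho_\infty$ with positive value is pruned. If (a) fails, each of (b)–(e) fails for a Weymouth instance.*

The proof uses the following linear objects. A *weighting* $g$ assigns a number $g_{a,v}>0$ to each arc $a$ and each end $v$ of $a$. For $\varphi\in\mathbb R^V$ define $\lambda=\Lambda_g\varphi\in\mathbb R^{V\cup C}$ by

$$\lambda_v=\sum_{a\text{ joining }v\text{ and some }w}g_{a,v}(\varphi_v-\varphi_w),\qquad \lambda_a=\varphi_v-\varphi_w\quad\text{for }a=(v,w)\in C.\tag{3.1}$$

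If $\varphi$ is not constant, then $\lambda_v>0$ at some maximizer of $\varphi$ and $\lambda_v<0$ at some minimizer. So the kernel of $\Lambda_g$ consists of the constants, and every nonzero vector in its range has nodes in its support.

A **circuit** of $\Lambda_g$ is the sign vector of a nonzero vector in the range with inclusion-minimal support. Every vector in the range is a sum of such vectors whose nonzero signs agree with its own [19]. A sign vector $\sigma$ is **admissible** if $\sigma_v=+1$ only on $V^+$ and $\sigma_v=-1$ only on $V^-$.

**Proposition 1.** *On a confluent layout, the set of admissible circuits of $\Lambda_g$ is the same for all weightings $g$.*

This is proved in Section 3.3. It allows us to speak of the admissible circuits of a confluent layout, and it has the following consequence.

**Lemma 2.** *Let $\sigma$ be an admissible circuit of a confluent layout. Let $\xi\in\mathbb R^{V\cup C}$ satisfy $\sigma_e\xi_e\le0$ for all $e\in V\cup C$. Suppose that*

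$$\Delta_a=g_{a,v}\xi_v-g_{a,w}\xi_w+h_a\xi_a,\qquad a=(v,w)\in A,\tag{3.2}$$

*is a circulation for some positive $g,h$, where $\xi_a=0$ for $a\notin C$. Then $\xi$ vanishes on the support of $\sigma$. For the difference $\xi=x'-x$ of two states, such $g,h$ always exist.*

*Proof.* Choose $\lambda=\Lambda_g\varphi$ with sign vector $\sigma$. Since $\Delta$ is a circulation,

$$0=\sum_{a=(v,w)}(\varphi_v-\varphi_w)\Delta_a=\sum_{v\in V}\lambda_v\xi_v+\sum_{a\in C}h_a\lambda_a\xi_a .$$

No term on the right is positive, so all vanish. For two states, change the arguments of $f_a$ one at a time. This writes $q'_a-q_a$ in the form (3.2), with difference quotients as coefficients. They are positive by strict monotonicity, and we use the coefficient $1$ for an argument that does not change. □

Let $\tilde x$ be a state, $U\subseteq V^+$ and $L\subseteq V^-$. A circuit $\sigma$ **fits** $(\tilde x,U,L)$ if

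$$\sigma_v=+1\Rightarrow v\in U,\qquad\sigma_v=-1\Rightarrow v\in L,\qquad\sigma_a=+1\Rightarrow\tilde y_a=u_a,\qquad\sigma_a=-1\Rightarrow\tilde y_a=l_a .$$

Let $S(\tilde x,U,L)$ be the set of states with $\pi\le\tilde\pi$ on $U$ and $\pi\ge\tilde\pi$ on $L$. The next result is the Farkas lemma announced in the introduction. It needs neither differentiability nor a constraint qualification, and it is proved in Section 3.4.

**Proposition 2.** *Let the layout be confluent, and let $j$ belong to exactly one of $U$ and $L$. The following are equivalent.*

*(i) $\pi_j=\tilde\pi_j$ for all states of $S(\tilde x,U,L)$ in some neighborhood of $\tilde x$.*

*(ii) $\pi_j=\tilde\pi_j$ for all states of $S(\tilde x,U,L)$.*

*(iii) Some circuit with $\sigma_j\ne0$ fits $(\tilde x,U,L)$.*

### 3.2 Sufficiency of Confluence

Assume that the layout is confluent.

*Proof of (c).* Let $\tilde x$ be a local minimizer with $\rho_\infty(\tilde x)=\rho>0$. Let $U$ and $L$ be the disjoint sets of nodes that violate their upper and lower bounds, respectively, by exactly $\rho$. We claim that some circuit fits $(\tilde x,U,L)$.

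Suppose not, and pick $j\in U\cup L$. By Proposition 2 there are states $x\in S(\tilde x,U,L)$ arbitrarily close to $\tilde x$ with a smaller violation at $j$. If $x$ is close enough, no new node reaches violation $\rho$ and no new control reaches a bound. So either $\rho_\infty(x)<\rho$, or $x$ has fewer nodes of violation $\rho$ and again no circuit fits. After at most $n$ steps we reach a state arbitrarily close to $\tilde x$ with $\rho_\infty<\rho$. This is a contradiction.

Let $\sigma$ be a fitting circuit. A state with $\rho_\infty<\rho$ would lie in $S(\tilde x,U,L)$ and differ from $\tilde x$ at every node in the support of $\sigma$. Lemma 2 excludes this. □

*Proof of (b).* Take $\tilde x$ and $\sigma$ as above, and suppose that $(\Delta,\xi)$ satisfies (T1)–(T3). All nodes in the support of $\sigma$ are violated, so $\sigma_v\xi_v<0$ there. Add a small constant to all $\xi_v$, so that these inequalities persist and no $\xi_v$ is zero. This does not affect (T3).

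If $\Delta_a>0$, the numbers $\xi_v,-\xi_w,\xi_a$ have a nonnegative sum and are not all zero. One of them is therefore positive, and $\Delta_a$ has the form (3.2). The case $\Delta_a<0$ is symmetric. If $\Delta_a=0$, all coefficients can be taken to be $1$. By (T2) we have $\sigma_a\xi_a\le0$, so Lemma 2 gives a contradiction. Thus $\tilde x$ is pruned. Since $\rho_\infty$ attains its minimum, (b) follows. □

*Proof of (d).* For $p=\infty$ this follows from (c). Let $p<\infty$, let $\tilde x$ be a local minimizer, and let $j$ be a violated node. Put $U=U(\tilde x)$ and $L=L(\tilde x)$. A state in $S(\tilde x,U,L)$ close to $\tilde x$ has no larger violation at any node. By local minimality it has $\pi_j=\tilde\pi_j$. By Proposition 2 this equation holds on all of $S(\tilde x,U,L)$. That set contains every feasible state, so there is none. □

*Proof of (e).* Let $\mathcal F$ be the feasible set. Suppose first that there is no finite lower bound. In the coordinates $(\pi_r,y)$, the set $\mathcal F$ is closed under lowering $\pi_r$ and contains $\{-M\}\times Y$ for large $M$. Hence it is connected. The case of no finite upper bound is symmetric. So assume that $\mathcal F$ is compact.

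We use induction on the number of arcs with $l_a<u_a$. If there is none, $\mathcal F$ is an interval by Lemma 1. Otherwise choose such an arc $a$. The slices $\mathcal F\cap\{y_a=\eta\}$ are connected or empty by induction.

Suppose the slice at $\eta$ is empty. Apply the proof of (c) to the instance with $y_a$ fixed at $\eta$, and let $\sigma$ be the resulting circuit. By Lemma 2, every feasible state of the original instance satisfies $\sigma_a(y_a-\eta)>0$. So all nonempty slices lie on one side of $\eta$. The projection of $\mathcal F$ to $y_a$ is thus an interval. A compact set that maps continuously onto an interval with connected fibers is connected. □

### 3.3 Proof of Proposition 1

The combinatorial core is a count of the components of level sets, in the style of Morse theory.

**Lemma 3.** *Let $\varphi$ be nonconstant, let $\lambda=\Lambda_g\varphi$ have an admissible sign vector, and put $T=\{v\in V:\lambda_v\ne0\}$. Let $F\subseteq A$ and $D\subseteq C$ be disjoint and satisfy the following:*

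- *$F\cup D$ is a spanning tree;*
- *each component of $(V,F)$ contains exactly one node of $T$;*
- *$\lambda_a=0$ for all $a\in D$.*

*Then the layout has a reversible triple.*

*Proof.* A *plateau* is a component of the spanning subgraph formed by the arcs whose ends have equal $\varphi$-values. Add small constants on the plateaus so that different plateaus have different values, without changing the order of the ends of any arc. We keep the original $\lambda$ and $T$, and use only two properties of the perturbed function.

- **(P1)** A node outside $T$ that has a neighbor of different value has both a higher and a lower neighbor.
- **(P2)** Every component of $\{\varphi>c\}$ contains a node of $V^+$. Every component of $\{\varphi<c\}$ contains a node of $V^-$.

Property (P1) follows from $\lambda_v=0$. For (P2), take the highest plateau of the component. It has no higher neighbor, and one of its nodes has a lower neighbor. At that node $\lambda_v>0$, so it lies in $V^+$. The second statement is symmetric.

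*Step 1: a plateau with many arcs of $D$.* Let $Z$ be a plateau of value $c$. Its *upper components* are the components of $\{\varphi>c\}$ adjacent to $Z$. Its *lower components* are defined likewise. Denote their numbers by $n^+(Z)$ and $n^-(Z)$, and put $t(Z)=|T\cap Z|$.

Insert the plateaus one at a time from the top. Inserting $Z$ changes the number of components by $1-n^+(Z)$. As $G$ is connected, $\sum_Z(1-n^+(Z))=1$. The same holds for $n^-$. Therefore

$$\sum_Z\bigl(n^+(Z)+n^-(Z)+t(Z)-2\bigr)=|T|-2 .$$

On the other hand, $|D|=|T|-1$, and every arc of $D$ lies within a plateau. So for some plateau $Z$, of value $c$ say, the set $D_Z$ of these arcs satisfies

$$|D_Z|>n^++n^-+t-2.\tag{3.3}$$

*Step 2: a flow on $D_Z$.* Call the components of the restriction of $F$ to $Z$ *pieces*. Exactly $t$ pieces contain a node of $T$. We call the others *free*. Some arc of $F$ leaves each free piece $X$, and this arc leaves $Z$. By (P1) we can choose an upper component $K^+(X)$ and a lower component $K^-(X)$ adjacent to $X$.

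Contract the pieces. Since $F\cup D$ is a tree, $D_Z$ becomes a forest. For a flow $\kappa\in\mathbb R^{D_Z}$ let $\omega(X)$ be its net outflow at the piece $X$. We impose $t+n^++n^-$ homogeneous linear equations:

$$\omega(X)=0\ \ (X\text{ not free}),\qquad\sum_{X:K^+(X)=K}\omega(X)=0\ \ (K\text{ upper}),\qquad\sum_{X:K^-(X)=K}\omega(X)=0\ \ (K\text{ lower}).$$

Since $\sum_X\omega(X)=0$, the equations of the first and second groups add up to zero. So do those of the first and third groups. These two dependencies are linearly independent, because $n^++n^-\ge1$ always holds, and $n^+,n^-\ge1$ if $t=0$. The system therefore has rank at most $t+n^++n^--2$. By (3.3) it has a solution $\kappa\ne0$.

*Step 3: two paths.* The support of $\kappa$ is a forest. Let $X$ be a leaf of it and $a$ its only arc, with ends $s\in X$ and $s'\notin X$. Then $\omega(X)\ne0$, so $X$ is free. By (P2) choose $v\in V^+\cap K^+(X)$ and $w\in V^-\cap K^-(X)$.

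Form an auxiliary graph whose nodes are the pieces and the upper components. Its edges are $D_Z$ and one edge from each free piece $X'$ to $K^+(X')$. The first two groups of equations say that $\kappa$ extends to a circulation in this graph. Hence $a$ lies on a cycle in the support of that circulation. At $X$ the support contains only $a$ and the edge to $K^+(X)$. So the cycle joins the piece of $s'$ to $K^+(X)$ without using $X$.

Consequently $G$ has a path from $v$ to $s'$ inside $(Z\setminus X)\cup\{\varphi>c\}$. It also has a path from $s$ to $w$ inside $X\cup K^-(X)$. These paths are disjoint. Together with $a$ they form a path from $v$ to $w$ that traverses $a$ from $s'$ to $s$.

The same argument with the lower components gives a path from $s'$ to $w$ inside $(Z\setminus X)\cup\{\varphi<c\}$. It is disjoint from a path from $v$ to $s$ inside $X\cup K^+(X)$. This gives a path from $v$ to $w$ that traverses $a$ from $s$ to $s'$. So $(a,v,w)$ is reversible. □

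*Proof of Proposition 1.* For an admissible sign vector $\sigma$, let $\Omega_\sigma$ be the set of weightings for which $\sigma$ is a circuit. The set of all weightings is connected, so it suffices to show that $\Omega_\sigma$ is open and closed in it.

*Openness.* Let $g_0\in\Omega_\sigma$, and let $T$ be the set of nodes in the support of $\sigma$. Let $M(g)$ consist of the rows of $\Lambda_g$ indexed by the zeros of $\sigma$. Minimality of the support means that $M(g_0)$ has rank $n-2$. We claim that $M(g)$ has rank at most $n-2$ for every $g$.

Suppose $M(g)$ has rank $n-1$. The rows of the nodes outside $T$ are independent, since by the maximum principle their restriction to the columns $V\setminus T$ is nonsingular. Extend them to $n-1$ independent rows by the rows of a set $D\subseteq C$.

The row of a node $v$ is a linear combination of the incidence vectors of the arcs at $v$. Expand a nonzero maximal minor by multilinearity. Some term is nonzero, so every $v\notin T$ can select one incident arc such that the selected arcs, together with $D$, have $n-1$ independent incidence vectors. Let $F$ be the set of selected arcs. Then $F\cup D$ is a spanning tree. A component of $(V,F)$ with $k$ nodes has $k-1$ arcs, one for each of its nodes outside $T$. It therefore contains exactly one node of $T$. Lemma 3, applied to a vector $\Lambda_{g_0}\varphi$ with sign vector $\sigma$, contradicts confluence. This proves the claim.

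Thus $M(g)$ has rank exactly $n-2$ near $g_0$, and its kernel depends continuously on $g$ there. The vectors in the range of $\Lambda_g$ that vanish at the zeros of $\sigma$ form a line, which also depends continuously on $g$. Hence $\sigma$ remains a circuit near $g_0$.

*Closedness.* Let $g_k\in\Omega_\sigma$ converge to a weighting $g$. Choose $\varphi^k$ with $\varphi^k_r=0$ and $\|\varphi^k\|=1$ such that $\Lambda_{g_k}\varphi^k$ has sign vector $\sigma$. A limit point gives a nonzero vector in the range of $\Lambda_g$ whose nonzero signs agree with $\sigma$. So $\Lambda_g$ has a circuit $\tau$ whose nonzero signs agree with $\sigma$. In particular $\tau$ is admissible. By openness, $\tau$ is a circuit of $\Lambda_{g_k}$ for large $k$. Minimality of the support of $\sigma$ gives $\tau=\sigma$. □

### 3.4 Proof of Proposition 2

Lemma 2 gives (iii)⇒(ii), and (ii)⇒(i) is trivial. Assume (i). By symmetry under a change of all signs we may take $j\in U\setminus L$. Then $L\ne\emptyset$, since otherwise lowering $\pi_r$ would contradict (i).

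Let $Y_\eta=\{y\in Y:\|y-\tilde y\|_\infty\le\eta\}$, and let $S_\eta$ consist of the states of $S(\tilde x,U,L)$ with $y\in Y_\eta$. By Lemma 1 these sets are compact and $S_0=\{\tilde x\}$. Hence we can fix $\eta>0$ such that $\pi_j=\tilde\pi_j$ on $S_\eta$. Let $B$ be a compact box whose interior contains all potential vectors of $S_\eta$.

We smooth the laws. Mollify $f_a$, add $(\pi_v-\pi_w+y_a)/k$, and add a constant that restores the value at $\tilde x$. The resulting laws $f^k_a$ converge to $f_a$ locally uniformly. Their partial derivatives are nonzero and have the required signs, and $\tilde x$ is a state for them. Consider the problem

$$\begin{aligned}\min\ \pi_j\quad\text{s. t.}\quad&(\pi,y)\in B\times Y_\eta\text{ satisfies (2.3) for the laws }f^k,\\&\pi_v\le\tilde\pi_v+1/k\quad(v\in U\setminus\{j\}),\qquad\pi_v\ge\tilde\pi_v-1/k\quad(v\in L).\end{aligned}\tag{3.4}$$

It has a minimizer $x^k$, and $\pi^k_j\le\tilde\pi_j$. A subsequence converges to some $x'\in S_\eta$. Thus $\pi'_j=\tilde\pi_j$, and $\pi^k$ lies in the interior of $B$ for large $k$.

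Apply the Fritz John conditions at $x^k$. We omit the redundant equation (2.3) at $r$ and treat controls with $l_a=u_a$ as constants. Each variable then occurs in at most one active inequality, and $\pi_j$ occurs in none. So the multipliers $\varphi$ of (2.3), extended by $\varphi_r=0$, are not all zero.

Let $g$ consist of the absolute partial derivatives of the laws with respect to the potentials. With a suitable sign of $\varphi$, stationarity says the following about $\lambda=\Lambda_g\varphi$:

- $\lambda_v>0$ only if $v=j$, or $v\in U$ and $\pi^k_v=\tilde\pi_v+1/k$;
- $\lambda_v<0$ only if $v\in L$ and $\pi^k_v=\tilde\pi_v-1/k$;
- $\lambda_a>0$ only if $y^k_a$ is at the upper end of its interval in $Y_\eta$, and $\lambda_a<0$ only if it is at the lower end.

Choose a circuit $\sigma$ whose nonzero signs agree with $\lambda$. It is admissible. If $\sigma_j=0$, then $\sigma_e(\tilde x-x^k)_e\le0$ for all $e$, with strict inequality at every node in the support. This contradicts Lemma 2 for the laws $f^k$. So $\sigma_j=+1$.

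There are finitely many sign vectors, so we may assume that $\sigma$ does not depend on $k$. In the limit, $\pi'_v=\tilde\pi_v$ at all nodes in its support. For each arc in its support, $y'_a$ is at the end of its interval in $Y_\eta$ indicated by $\sigma_a$. Now Lemma 2, applied to $\tilde x-x'$ and the original laws, gives $\tilde y_a=y'_a$ on these arcs. Since $\eta>0$, the value $\tilde y_a$ can be the upper end of its interval only if $\tilde y_a=u_a$, and the lower end only if $\tilde y_a=l_a$. Hence $\sigma$ fits. □

### 3.5 Necessity of Confluence

Let $(a,v,w)$ be reversible. Fix all controls other than $y=y_a$ at zero. We will impose only the bounds $\pi_v\le c$ and $\pi_w\ge0$.

First give the arcs linear resistances $r_e>0$, and let $i$ be the unit electrical current from $v$ to $w$. Suppose a circulation $\kappa$, node values $\theta$ and numbers $b_e$ satisfy $r_e\kappa_e+b_e=\theta_{\mathrm{tail}(e)}-\theta_{\mathrm{head}(e)}$ for all $e$. The vector $(r_ei_e)$ is a vector of potential differences and is thus orthogonal to $\kappa$. Therefore

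$$\theta_v-\theta_w=\sum_ei_eb_e.\tag{3.5}$$

From now on let $(\kappa,\theta)$ be the solution for $b_a=-1$ and $b_e=0$ otherwise. Then $\theta_v-\theta_w=-i_a$. Differentiating the equations and applying (3.5) again gives $\partial i_a/\partial r_e=-i_e\kappa_e$.

By Kirchhoff's formula, $i_a$ has the sign of $\sum_\tau\varepsilon_\tau\prod_{e\in\tau}r_e^{-1}$. The sum is over all spanning trees, and $\varepsilon_\tau\in\{1,-1,0\}$ records how the tree path from $v$ to $w$ traverses $a$. Both signs occur by reversibility. Making the resistances of one tree very small shows that $i_a$ takes both signs.

Pass from a generic point with $i_a>0$ to a generic point with $i_a<0$, one coordinate at a time. The sum is affine in each $r_e^{-1}$. So we find resistances and an arc $e_0$ with

$$i_a=0,\qquad i_{e_0}\kappa_{e_0}\ne0.$$

Choose pairwise distinct potentials, and let $t_e$ be their differences along the arcs. Put $q_e=2t_e/r_e$ and $\alpha_e=r_e^2/(4|t_e|)$, and let $d$ be the net outflow of $q$. This defines a Weymouth instance together with a state at $y=0$, in which $2\alpha_e|q_e|=r_e$. The function $H(y)=\pi_v-\pi_w$ is smooth near $0$ because no flow vanishes. Differentiating (2.2) twice and using (3.5), we get

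$$H'(0)=-i_a=0,\qquad H''(0)=\sum_e\frac{i_er_e^2\kappa_e^2}{2t_e}.$$

The terms of parallel arcs cannot have opposite signs. Let $t_{e_0}$ approach zero from the appropriate side, keeping the differences of all other node pairs away from zero. Then $H''(0)<0$. Hence there is a control interval $[l,u]$, containing $0$ in its interior, on which $H$ is strictly concave and $H(l)<H(u)<H(0)$.

Potentials can be shifted by a constant, so a control $y$ belongs to a feasible state exactly when $H(y)\le c$.

- For $c=H(u)$ the feasible set is disconnected. So (e) fails.
- For $c=H(l)$ the instance is feasible. The state with $y=u$ and equal violations at $v$ and $w$ is an infeasible local minimizer of every $\rho_p$. So (c) and (d) fail.
- For $c<H(l)$ the instance is infeasible. At any state, (T2) permits $\xi_a=\varepsilon$ for some $\varepsilon\in\{1,-1\}$. Choose new resistances with $\varepsilon i_a>0$. Take $\Delta=\varepsilon\kappa$, let $\xi_e=0$ on the other arcs, and let the node part of $\xi$ be $\varepsilon\theta$, shifted so that $\xi_v<0<\xi_w$. This solves (T1)–(T3). No state is pruned, so (b) fails.

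This completes the proof of Theorem 1. □

## 4 Interpretation of Confluence

Confluence allows overlapping cycles, any number of active arcs and unbounded treewidth, as the first part of the next result shows.

**Proposition 3.** *(a) If $G$ has a plane drawing in which $C$, $V^+$ and $V^-$ lie on the boundary of one face, the layout is confluent.*

*(b) Let $V^+=V^-=V$. The layout is confluent if and only if every block that has at least three nodes and contains an active arc is outerplanar, with the ends of each of its active arcs consecutive on the outer cycle.*

*Proof.* (a) Given $(a,v,w)$, draw a new edge $e$ between $v$ and $w$ inside the face. Some face of the new drawing borders both $a$ and $e$. It lies on one side of any cycle through both. Hence the direction in which such a cycle traverses $e$ determines the direction in which it traverses $a$.

(b) All paths from $v$ to $w$ through $a$ enter and leave the block of $a$ at the same two nodes. Sufficiency thus follows from (a).

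For necessity, let $a$ be active with ends $s,s'$. Take a longest cycle through $a$, and let $P$ be its path from $s$ to $s'$ that avoids $a$. If the cycle misses a node $v$ of the block, then $v$ lies on an ear attached at two nodes of $P$. By maximality, some node $w$ of $P$ lies strictly between them. Each of $v,w$ can then be joined to $s$ while the other is joined to $s'$ by a disjoint path. So $(a,v,w)$ is reversible.

Hence the cycle contains all nodes of the block. Suppose it has crossing chords $v_1v_3$ and $v_2v_4$, with the nodes in this order on $P$. Then $(a,v_2,v_3)$ is reversible: use either $P$ or the two chords. So the block is outerplanar with this outer cycle, which is unique up to parallel arcs. □

Real stations pass gas in one direction only and can shut. Connectedness extends to such elements. Replace the law and control of each $a=(v,w)\in C$ by

$$f^-_a(\pi_v,\pi_w)\le q_a\le f^+_a(\pi_v,\pi_w).\tag{4.1}$$

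Here $f_a^-\le f_a^+$ are bounded, nondecreasing in $\pi_v$ and nonincreasing in $\pi_w$, with $f_a^-$ lower and $f_a^+$ upper semicontinuous. For example, $f_a^-=0$ describes a station that can deliver any flow between zero and its pressure-dependent capacity $f_a^+$.

**Corollary 1.** *Let the layout be confluent, and let every component of $(V,A\setminus C)$ contain a node with a finite upper bound and a node with a finite lower bound. Then the set $\mathcal F$ of feasible pairs $(\pi,q)$ under (4.1) is connected or empty.*

*Proof.* The cut argument of Lemma 1 shows that $\mathcal F$ is compact, since a passive arc leaves any nonempty set of nodes whose potentials diverge in the same direction. Let $R$ exceed all potential differences on $\mathcal F$. For $z=(\pi_v,\pi_w)$ put

$$\begin{aligned}f_a^{+,k}(z)&=\sup_\delta\bigl(f_a^+(z+\delta)-k\|\delta\|\bigr)+(\pi_v-\pi_w+R)/k,\\ f_a^{-,k}(z)&=\inf_\delta\bigl(f_a^-(z+\delta)+k\|\delta\|\bigr)+(\pi_v-\pi_w-R)/k .\end{aligned}$$

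Interpolate linearly between these functions with a control $y_a\in[0,1]$, and extend with slope one in $y_a$ outside this interval. This gives laws as in Section 2. Their feasible sets $\mathcal F_k$, written in the variables $(\pi,q)$, contain $\mathcal F$ and are connected by Theorem 1.

The same cut argument bounds the $\mathcal F_k$ uniformly. By semicontinuity, every limit point of a sequence of points of $\mathcal F_k$, $k\to\infty$, lies in $\mathcal F$. If two disjoint open sets separated $\mathcal F$, each $\mathcal F_k$ would have a point outside both. A limit point of these would lie in $\mathcal F$ and outside both, which is impossible. □

**Remark 1.** Arbitrary flow bounds cannot be added to Theorem 1. Take the pipes $(1,2),(3,4),(2,4)$ and the active arcs $(2,3),(4,1)$, with Weymouth laws, $\alpha=1$ and controls in $[-5,5]$. This layout is confluent by Proposition 3. Let $d=(1,-1,-1,1)$, and require $\pi_1=4$, $\pi_3=0$ and $q_{24}=0$. The two active arcs carry the same flow $q$, and

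$$4=(q+1)|q+1|-(q-1)|q-1|.$$

There are exactly two feasible states, given by $q=\pm1$.

## 5 Integration and Complexity

### 5.1 Integration

On confluent layouts the MILP can be replaced by a linear program. Let $\Lambda_1$ be the matrix (3.1) with all weights equal to one. For a state $\tilde x$ consider the following system in $\varphi$, with $\lambda=\Lambda_1\varphi$:

$$\begin{gathered}\lambda_v\le0\ \ (v\notin U(\tilde x)),\qquad\lambda_v\ge0\ \ (v\notin L(\tilde x)),\qquad\lambda_a\le0\ \ (\tilde y_a<u_a),\qquad\lambda_a\ge0\ \ (\tilde y_a>l_a),\\ \sum_{v:\tilde\pi_v>\overline\pi_v}\lambda_v-\sum_{v:\tilde\pi_v<\underline\pi_v}\lambda_v\ge1 .\end{gathered}\tag{5.1}$$

It depends only on the graph and on which bounds are tight or violated.

**Corollary 2.** *Let the layout be confluent. If (5.1) is solvable at some state, the instance is infeasible. Conversely, (5.1) is solvable at every local minimizer of any $\rho_p$ with positive value.*

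*Proof.* By decomposition into circuits, (5.1) is solvable exactly when some circuit fits $(\tilde x,U(\tilde x),L(\tilde x))$ and contains a violated node. Lemma 2 gives the first claim. The proofs of (c) and (d), with Proposition 2, provide such a circuit at every local minimizer with positive value. □

The result also gives a pruning rule for the full model of [10] on any graph, provided all $\alpha_a>0$. Let $\tilde x$ be a local minimizer of the domain relaxation with positive value. Suppose all flow bounds and operating range inequalities hold strictly at $\tilde x$. Dropping all strictly satisfied flow, range and potential constraints preserves local minimality. So the node can be pruned whenever the layout $(G,C,U(\tilde x),L(\tilde x))$ is confluent. Only the nodes that are tight or violated at $\tilde x$ enter this test.

### 5.2 Complexity

Consider Weymouth instances with rational data and a rational tolerance $\varepsilon>0$, all encoded in binary. Call an instance *$\varepsilon$-infeasible* if $\min\rho_\infty\ge\varepsilon$.

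**Theorem 2.** *(a) Every $\varepsilon$-infeasible Weymouth instance on a confluent layout has a certificate of infeasibility that can be checked in polynomial time.*

*(b) It is NP-hard to distinguish feasible from $\varepsilon$-infeasible Weymouth instances, even if $|C|=|V^+|=|V^-|=1$.*

Thus, unless NP = coNP, certificates as in (a) cease to exist once a single reversible triple is allowed. The reduction for (b) uses exponentially small numbers, so we do not claim strong NP-hardness.

*Proof of (a).* Take a minimizer $\tilde x$ of $\rho_\infty$ and the circuit $\sigma$ from the proof of Theorem 1(c). The coordinates of $\tilde x$ are at most exponential in the input size. Round $\tilde y$ within $Y$ by at most $\varepsilon/4$ in the $\ell_1$-norm, keeping the entries that are at a bound. Round $\tilde\pi_r$ by at most $\varepsilon/4$.

Apply (3.5) with secant resistances. Since a unit current is at most $1$ on every arc, each potential difference changes by at most $\varepsilon/4$. All nodes in the support of $\sigma$ therefore remain violated by at least $\varepsilon/2$. The certificate consists of $\sigma$ and the rounded values.

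For fixed $y$, the flow minimizes $\sum_a(\alpha_a|q_a|^3/3-y_aq_a)$ subject to (2.3). Separable convex flow problems can be solved to coordinatewise accuracy $\delta$ in time polynomial in the input size and $\log(1/\delta)$ [9]. The verifier can thus confirm the violations. It also checks confluence, and checks that (5.1) has a solution with sign vector $\sigma$. □

*Proof of (b).* We reduce from Max-Cut. The input is a graph on $\{1,\dots,N\}$ with edge set $E\ne\emptyset$, and an integer $k$. We use Chebyshev polynomials to encode many bits in one real number, a familiar device; compare [16].

Let $K$ be the least power of two with $K\ge56|E|$. For $y=\cos\vartheta\in[-1,1]$ put

$$x_i=\cos(K^i\vartheta),\qquad\Phi(y)=\tfrac14\sum_{ij\in E}(x_i-x_j)^2 .$$

By convexity on the cube, $\Phi(y)$ is at most the maximum cut value. Given bits $\beta_i$, the angle $\vartheta=180^\circ\sum_i\beta_iK^{-i}$ makes each $x_i$ lie within $7/K$ of $(-1)^{\beta_i}$. So $\max\Phi$ is at least the maximum cut value minus $1/4$. We build a network that evaluates $\Phi$.

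*Gates.* A gate with parameters $D\ne0$ and $b>0$ is a new node $z$ with nomination $2b\operatorname{sgn}D$. It is joined to two earlier nodes $v,w$, possibly equal, by pipes with $\alpha=|D|/b^2$. Put $t=\pi_v-\pi_w$. If $z$ has no other arcs and $|t|\le4|D|$, the pipes carry flows of size $b\pm bt/(4|D|)$, and

$$\pi_z=\frac{\pi_v+\pi_w}2+D+\frac{t^2}{16D}.\tag{5.2}$$

A *signal* is the potential difference of an ordered pair of nodes. Formula (5.2) provides three operations.

1. A gate with $v=w$ shifts a potential by $D$.
2. Gates with $D=\pm s$, followed by shifts by $\mp s$, turn a signal $t$ with $|t|\le s$ into $t^2/(8s)$.
3. A gate with a large $D=R$, followed by a shift by $-R$, gives the midpoint of two potentials up to an error $t^2/(16R)$.

Regard the midpoints as exact for the moment. They allow us to halve a signal and to form half the sum or difference of two signals. Operations 1 and 2 turn $sx$, where $|x|\le1$, into $(s/16)(2x^2-1)$. Starting from the signal $y$, polynomially many gates therefore produce multiples of all $x_i$, and then an output signal $s_*\Phi(y)$. Here $s_*$ is a power of $1/2$ with polynomially many bits. We may assume that it is at most every $|D|$ used. The inputs of the midpoint operations differ by a polynomially bounded amount, so for large $R$ every gate has $|t|\le|D|$.

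*The network.* Join nodes $z_0,z_1$ by the only active arc $(z_0,z_1)$, with $\alpha=1$ and $y\in[-1,1]$. The input signal is $\pi_{z_1}-\pi_{z_0}$. Add the gates $z_2,\dots,z_m$ in order, with $b_i=\eta^i$ for some $\eta\le1/8$. Put $d_{z_1}=0$ and let $z_0$ balance the nomination.

It remains to account for the flow that later gates exchange with earlier nodes. For $\theta\in[-4\eta,4\eta]^m$, evaluate (5.2) successively with $\pi_{z_0}=0$ and input $y+\theta_1$. In doing so, replace $b_i$ by $(1+\theta_i)b_i$ and keep the pipe resistances. This replaces $D_i$ by $(1+\theta_i)^2D_i$.

On the region $|t|\le4|D|$, formula (5.2) is 1-Lipschitz in $D$, and 1-Lipschitz in $(\pi_v,\pi_w)$ for the maximum norm. So errors add up and are not amplified. Choose first $R$ and then $\eta$, both with polynomially many bits, such that the errors from the midpoints and from $\theta$ total at most $s_*/32$. All gates then stay in that region.

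The two pipes of gate $j$ carry at most $4b_j$ in total. Hence later gates exchange at most $8\eta b_i$ with $z_i$. For $i\ge2$, let $\theta'_i$ be the value for which the flow $2(1+\theta'_i)b_i$ through the pipes of gate $i$ restores conservation at $z_i$. Let $\theta_1'=-q|q|$, where $q$ is the flow on the active arc that restores conservation at $z_1$. Then $\|\theta'\|_\infty\le4\eta$. By Brouwer's theorem the continuous map $\theta\mapsto\theta'$ has a fixed point, and a fixed point is a state. By Lemma 1, states with a given $y$ differ only by a shift. So in every state the output $\pi_w-\pi_v$ is within $s_*/16$ of $s_*\Phi(y)$.

Impose $\pi_v\le0$ and $\pi_w\ge s_*(k-\tfrac12)$ at the two output nodes. If there is a cut of size $k$, the instance is feasible. Otherwise $\Phi\le k-1$, and the instance is $(s_*/8)$-infeasible. □

## 6 Conclusions and Outlook

For strictly monotone laws with pressure and control bounds, one graph condition decides whether local information suffices for pruning. On confluent layouts every local minimizer of the bound violation settles feasibility, and a linear program confirms infeasibility. On every other layout, some Weymouth instances have misleading local minima, and others defeat the MILP test at every state.

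Two problems remain open. We have not shown that a local minimizer on a confluent layout can be found in polynomial time. And Remark 1 shows that flow bounds require a stronger condition than confluence, which is yet to be determined.
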